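# When Hit-and-Run Learns from Its Own Past: On the Mixing Time of Artificial Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Many samplers learn the geometry of their target from points they have already produced. A classical example is *artificial centering hit-and-run* (ACHR), proposed by Kaufman and Smith in 1998. At each step it moves parallel to the line joining a random past point to the running mean. ACHR has been used extensively, but it is not a Markov chain, and its convergence to the uniform distribution has remained unproved. We show that the unmodified algorithm converges on every convex body, and does so in polynomial time. Specifically, it reaches total variation error $\epsilon$ after a number of steps polynomial in the dimension, the size of the initial pool, $1/\epsilon$, and the *logarithm* of the ratio between the volumes of the body and of the initial hull. Thus ACHR needs no preliminary rounding. We also show that polynomial dependence on the last two quantities is unavoidable. To our knowledge, this is the first general convergence guarantee for ACHR, even asymptotically.

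## 1 Introduction

Hit-and-run samples a convex body by repeatedly drawing a line through the current point and moving to a uniform point on the resulting chord (Smith, 1984). On an elongated body, most lines give short chords and progress is slow. Kaufman and Smith (1998) proposed a simple remedy: learn the directions from the sampler's own output. Their algorithm, ACHR, draws one of its past points and uses the displacement of that point from the running mean as the next direction. ACHR and its variants became standard tools for sampling metabolic networks (Megchelenbrink et al., 2014).

Learning in this way could also go wrong. Points near a hyperplane generate directions nearly parallel to it, which generate more points near it. Moreover, directions that depend on the trajectory need not preserve the uniform distribution. ACHR was introduced as a heuristic, and its lack of a convergence guarantee is a recurring reason for preferring methods with a separate rounding phase (Haraldsdóttir et al., 2017; Fallahi et al., 2020).

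In this work, we settle the question for convex bodies. Theorem 4.1 shows that ACHR mixes in polynomial time, even if its initial points span an exponentially small part of the body. It also implies a strong law of large numbers. With the usual warm-up, the number of steps is polylogarithmic in the aspect ratio, whereas ordinary hit-and-run requires a power of that ratio in the worst case.

Two lower bounds accompany this result. Theorem 5.1 shows that the error need not decay exponentially, and Theorem 5.2 shows that the cost of a nearly flat initialization cannot be removed.

## 2 Related Work

Lovász (1999) proved polynomial mixing for hit-and-run from a warm start, and Lovász and Vempala (2006) extended this to interior starting points. Coordinate directions were analyzed from a warm start by Laddha and Vempala (2021) and Narayanan and Srivastava (2022), and from a cold start by Narayanan, Rajaraman and Srivastava (2023). We use the last result as a black box. All of these walks have a fixed distribution of directions. Their dependence on the aspect ratio is usually removed by rounding the body in phases (Kannan et al., 1997).

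ACHR is also an adaptive MCMC method. The standard theory asks that the kernels mix uniformly in a suitable sense, and that consecutive kernels become close in total variation, at least on average (Roberts and Rosenthal, 2007; Laitinen and Vihola, 2024). Neither property is available here. In particular, moving the mean tilts the available lines, so consecutive kernels are typically mutually singular. Vihola (2011) studied degeneration of the learned geometry for adaptive Metropolis, and Hird et al. (2026) gave non-asymptotic bounds when a preconditioner is learned once and then fixed. These results do not cover ACHR.

Our proof uses several classical tools: the regions of Macbeath (1952), the inequality of Remez (1936), spectral bounds on exponential moments (Gillman, 1998), and the vertex exchanges used to construct barycentric spanners (Awerbuch and Kleinberg, 2008). The idea of adjoining memory variables to obtain a product invariant measure also appears for self-repelling diffusions (Benaïm and Gauthier, 2017).

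## 3 Setting and Notation

### 3.1 Notation

Throughout, $K\subset\mathbb R^d$ is a convex body, $\pi$ is its uniform distribution, and $\delta(x)$ is the distance from $x\in K$ to $\partial K$. We write $B_r(x)$ for a Euclidean ball and $\mathrm{TV}$ for total variation distance. Given a horizon $n$, the notation $\tilde O(\cdot)$ hides a factor $(n_0L\log n)^C$, where $C$ is an absolute constant and $n_0,L$ are defined below.

### 3.2 Artificial Centering Hit-and-Run

> **Algorithm 1 (ACHR).** Given $X_1,\dots,X_{n_0}\in K$, repeat for $k=n_0,n_0+1,\dots$:
>
> 1. Set $s_k=\sum_{a\le k}X_a$ and $c_k=s_k/k$.
> 2. Draw $a_k$ uniformly from $\{1,\dots,k\}$ and set $v_k=X_{a_k}-c_k$.
> 3. Draw $t_k$ uniformly from $I_k=\{t:X_k+tv_k\in K\}$.
> 4. Set $X_{k+1}=X_k+t_kv_k$.

We call $X_1,\dots,X_k$ the *pool* at time $k$. The initial pool is deterministic; a random one is handled by conditioning.

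**Assumption 1 (Initialization).**

- (A) For some $L\ge2$, $\ \operatorname{vol}K\le e^L\operatorname{vol}\operatorname{conv}(X_1,\dots,X_{n_0})$.
- (B) $X_{n_0}$ is interior to $K$, and no initial point equals $c_{n_0}$.

Part (A) holds for some $L$ exactly when the pool affinely spans $\mathbb R^d$. This is necessary, since ACHR never leaves the affine span of its pool. In particular, $d<n_0$. Part (B) ensures that almost surely every direction is nonzero and every chord has positive length.

## 4 Polynomial Mixing of ACHR

Our main result shows that the current point is nearly uniform, even given almost all of the pool from which its directions were learned.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that under Assumption 1, for every $n\ge(n_0L)^C$,*
$$
\mathbb E\,\mathrm{TV}\Big(\mathrm{Law}\big(X_n\mid X_1,\dots,X_{n-\lceil\sqrt n\rceil}\big),\ \pi\Big)\le n^{-c}.
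$$
*In particular, $\mathrm{TV}(\mathrm{Law}(X_n),\pi)\le\epsilon$ whenever $n\ge(n_0L)^C+\epsilon^{-1/c}$.*

The bound is affine invariant and does not depend on the distance of the starting point from the boundary. The exponents produced by our proof are very large, so the theorem establishes polynomial complexity without giving a practical stopping rule.

**Corollary 4.1.** *Under Assumption 1, $\frac1n\sum_{k\le n}f(X_k)\to\int f\,d\pi$ almost surely, for every bounded measurable $f$.*

**Corollary 4.2.** *Suppose $B_1(0)\subseteq K\subseteq B_\kappa(0)$, and form the initial pool by $d$ steps of ordinary hit-and-run from $X_1=0$. Then for $\epsilon\in(0,1)$, we have $\mathrm{TV}(\mathrm{Law}(X_n),\pi)\le\epsilon$ for all $n\ge(2d\log(2\kappa)/\epsilon)^{C}$, where $C$ is absolute.*

### 4.1 Proof Sketch of Theorem 4.1

The full proof appears in Appendices A–D. It has four parts.

First, ACHR cannot remain extremely close to the boundary for long. While it stays near a supporting hyperplane, the mean moves steadily towards that hyperplane, so tangent directions are rarely drawn. A multiscale argument shows that the sampler is then almost motionless. Within $\tilde O(\sqrt n)$ steps it draws a recent point, and the resulting chord passes close to the mean.

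Second, in a window of about $\sqrt n$ steps there is a constant probability of drawing only points from before the window. The update is then
$$
(x,s)\longmapsto(x',s)\longmapsto(x',s+x').
$$
For fixed $s$, the first move preserves the uniform distribution. The second is a shear. Hence *the joint update preserves Lebesgue measure exactly*, even though the mean depends on the trajectory. This yields density and concentration bounds within windows.

Third, we track many disjoint simplices with vertices in the pool. The density bounds produce simplices of volume at least $\exp(-n^{\gamma})$ for a small $\gamma$. If a simplex is much smaller than $K$ in some direction, its own vertices supply directions that lead the sampler away from it. Exchanging a vertex for a new point then doubles its volume. This cannot continue indefinitely, so many simplices become comparable to $K$.

Finally, these simplices give a spectral gap for every fixed value of the mean. A change of variables compares the last steps of ACHR with a Markov chain in which the mean is frozen.

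## 5 Necessity of Polynomial Dependence

One might hope to improve Theorem 4.1 to a bound logarithmic in $1/\epsilon$, or independent of $L$. Both improvements are impossible, already in the plane. Proofs appear in Appendix E.

### 5.1 The Error Need Not Decay Exponentially

**Theorem 5.1.** *If $d=2$, $n_0=3$ and Assumption 1 holds, then for every $n\ge3$,*
$$\mathrm{TV}(\mathrm{Law}(X_n),\pi)\ge\frac{2}{(n-1)(n-2)}.$$

The reason is that new points dilute the initial ones, so the probability of never drawing an essential direction decays only polynomially.

### 5.2 Flat Pools Take Time to Expand

**Theorem 5.2.** *For every $L\ge2$, there is a pool of three points in $[-1,1]^2$ satisfying Assumption 1 such that $\mathrm{TV}(\mathrm{Law}(X_n),\pi)\ge4/5$ whenever $n\ge3$ and $(61n^2)^n\le e^L/40$.*

Thus $\Omega(L/\log L)$ steps may be required.

## 6 Discussion

We showed that a sampler which learns its directions entirely from its own output both rounds and samples a convex body in polynomial time. No fixed component in the direction distribution is needed, and adaptation never has to stop.

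Finding the correct exponents remains open, as does the extension to general log-concave targets. Some implementations also restrict or overwrite the pool. Our theorem concerns the original rule, which keeps every point.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- M. Benaïm and C.-E. Gauthier. Self-repelling diffusions on a Riemannian manifold. *Probab. Theory Relat. Fields*, 2017.
- S. Fallahi, H. Skaug and G. Alendal. A comparison of Monte Carlo sampling methods for metabolic network models. *PLoS ONE*, 2020.
- D. Gillman. A Chernoff bound for random walks on expander graphs. *SIAM J. Comput.*, 1998.
- H. Haraldsdóttir, B. Cousins, I. Thiele, R. Fleming and S. Vempala. CHRR: coordinate hit-and-run with rounding for uniform sampling of constraint-based models. *Bioinformatics*, 2017.
- M. Hird, F. Maire and J. Negrea. A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714, 2026.
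- R. Kannan, L. Lovász and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Struct. Algorithms*, 1997.
- D. Kaufman and R. Smith. Direction choice for accelerated convergence in hit-and-run sampling. *Oper. Res.*, 1998.
- A. Laddha and S. Vempala. Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. *SoCG*, 2021.
- P. Laitinen and M. Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903, 2024.
- L. Lovász. Hit-and-run mixes fast. *Math. Program.*, 1999.
- L. Lovász and S. Vempala. Hit-and-run from a corner. *SIAM J. Comput.*, 2006.
- A. Macbeath. A theorem on non-homogeneous lattices. *Ann. Math.*, 1952.
- W. Megchelenbrink, M. Huynen and E. Marchiori. optGpSampler: an improved tool for uniformly sampling the solution-space of genome-scale metabolic networks. *PLoS ONE*, 2014.
- H. Narayanan, A. Rajaraman and P. Srivastava. Sampling from convex sets with a cold start using multiscale decompositions. *STOC*, 2023.
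- H. Narayanan and P. Srivastava. On the mixing time of coordinate hit-and-run. *Combin. Probab. Comput.*, 2022.
- E. Remez. Sur une propriété des polynômes de Tchebycheff. *Comm. Inst. Sci. Kharkow*, 1936.
- G. Roberts and J. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 2007.
- R. Smith. Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions. *Oper. Res.*, 1984.
- M. Vihola. Can the adaptive Metropolis algorithm collapse without the covariance lower bound? *Electron. J. Probab.*, 2011.

---

## A Background

In Appendices A–D, the horizon satisfies $n\ge(n_0L)^C$ for a sufficiently large absolute constant $C$. Each $\tilde O(1)$ factor that occurs is therefore smaller than any prescribed fixed positive power of $n$.

We realize $t_k$ as the $U_k$-quantile of $I_k$, where all indices $a_k$ and uniform variables $U_k$ are independent. Let $\mathcal F_k=\sigma(a_j,U_j:j<k)$. *Step $k$* is the move from $X_k$ to $X_{k+1}$.

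### A.1 Normalization

ACHR commutes with invertible affine maps. By John's theorem we may assume $B_{1/(2d)}(0)\subseteq K\subseteq B_{1/2}(0)$. Then $\operatorname{diam}K\le1$ and $d^{-2d}\le\operatorname{vol}K\le1$. Moreover, for any hyperplane $\mathcal H$ and any $h>0$,
$$
\operatorname{vol}\{x\in K:\operatorname{dist}(x,\mathcal H)\le h\}\le2h,\qquad \pi(\delta<h)\le2d^2h. \tag{1}
$$
The second bound holds because $\delta\ge h$ on $(1-2dh)K$ when $2dh<1$.

By (1), the initial hull contains a point $z$ with $\delta(z)\ge e^{-L}/(4d^2)$. Since $z$ is a convex combination of pool points, $c_k\in z/k+(1-1/k)K$. Concavity of $\delta$ gives
$$
\delta(c_k)\ge r:=\frac{e^{-L}}{4d^2n},\qquad n_0\le k\le n. \tag{2}
$$

### A.2 Poincaré Inequalities

Let $\Pi_v$ average a function along the chords of $K$ parallel to $v$, with $\Pi_0$ the identity. This is an orthogonal projection on $L^2(\pi)$. For the pool at time $\tau$ and any $c\in K$, define
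$$
P_c=\frac1\tau\sum_{a\le\tau}\Pi_{X_a-c},\qquad 
\mathcal E_c(g)=\langle g,(I-P_c)g\rangle=\frac1\tau\sum_{a\le\tau}\|g-\Pi_{X_a-c}\,g\|^2 .
$$

**Theorem A.1 (Narayanan, Rajaraman and Srivastava, 2023).** *Suppose a convex body in $\mathbb R^d$ contains an axis-parallel cube and lies in the concentric cube $\kappa$ times larger. From an initial density at most $M$ relative to uniform, lazy coordinate hit-and-run is within total variation $\epsilon$ of uniform after $(2d\kappa)^C\log(2M/\epsilon)$ steps, where $C$ is absolute.*

This implies a spectral gap of at least $(2d\kappa)^{-O(1)}$. Indeed, let $P$ be the kernel and let $g$ be bounded with mean zero. Applying the theorem to the density $1+g/\|g\|_\infty$ gives $\langle g,P^mg\rangle=O(e^{-m/(2d\kappa)^C})$. Since $P$ is positive semidefinite, this bounds the support of the spectral measure of $g$. Such functions are dense among those of mean zero.

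For a nondegenerate simplex $\Delta\subseteq K$ and $R\ge1$, let $\Delta^R$ be the set of points **of $K$** whose barycentric coordinates all have absolute value at most $R$.

**Lemma A.1.** *If $\Delta$ has vertices $y_0,\dots,y_d$, then for every $c\in K$ and $g\in L^2(\pi)$,*
$$
\min_{b\in\mathbb R}\int_{\Delta^R}(g-b)^2d\pi\le(2dR)^{O(1)}\sum_{i=0}^d\|g-\Pi_{y_i-c}\,g\|^2 .
$$

*Proof.* Write $c=\sum_i\lambda_iy_i$ with $\sum_i\lambda_i=1$, and relabel so that $|\lambda_0|$ is largest. The vectors $y_i-c$, $i\ge1$, form a basis in which $y_0-c$ has coordinates $-\lambda_i/\lambda_0\in[-1,1]$.

Use this basis with origin $c$. The body $K'=K\cap[-2R,2R]^d$ contains both $\Delta^R$ and $[0,1/d]^d$. Apply the spectral gap above to $K'$. Each of its coordinate energies is the least value of $\int_{K'}(g-\phi)^2d\pi$ over functions $\phi$ constant in the relevant direction, and so is at most the corresponding energy on $K$. ∎

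### A.3 Polynomials of the Trajectory

Fix $\mathcal F_\tau$ and all the indices. By induction, each later $X_k$ is a polynomial in $t_\tau,\dots,t_{k-1}$, of degree at most one in each variable.

**Lemma A.2.** *Under this conditioning, let $p$ be a polynomial in $t=(t_\tau,\dots,t_{\tau+m-1})$ of degree at most $2d$ in each variable. For any fixed $t^*$ and $\eta\in(0,1)$,*
$$
\mathbb P\Big(t^*_k\in I_k\text{ for all }k,\ \ |p(t)|<(\eta/4)^{2dm}|p(t^*)|\Big)\le m\eta .
$$

*Proof.* The Remez inequality states that $\sup_I|q|\le(4|I|/|E|)^D\sup_E|q|$ for a polynomial $q$ of degree at most $D$, an interval $I$, and $E\subseteq I$ of positive measure. Hence a uniform point of $I$ satisfies $|q|\ge(\eta/4)^D\sup_I|q|$ with probability at least $1-\eta$. Replace the coordinates of $t^*$ by those of $t$ in chronological order, applying this bound conditionally at each step. ∎

## B Escaping the Boundary

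Call step $k<n$ *regular* if $U_k\in[n^{-4},1-n^{-4}]$ and $\min_{a\le k+1}|X_a-c_{k+1}|\ge n^{-7}\delta(X_k)$.

Given $\mathcal F_k$ and all indices, $X_{k+1}$ is uniform on a segment of length at least $2\delta(X_k)$. Each $X_a-c_{k+1}$ is a constant plus a multiple of $X_{k+1}$, with coefficient at least $1/n$ in absolute value. The conditional probability of irregularity is therefore at most $2n^{-4}+n\cdot n^{-6}\le3n^{-4}$.

For a regular step and any $z$ on its chord,
$$
X_{k+1}\in n^{-4}z+(1-n^{-4})K,\qquad\text{and hence}\qquad\delta(X_{k+1})\ge n^{-4}\delta(z). \tag{3}
$$

**Lemma B.1.** *There are $G=\tilde O(1)$, with $G\ge8\log n$, and $T=\tilde O(\sqrt n)$ such that the following holds with probability $1-O(n^{-3})$. All steps before $n$ are regular, and every $T$ consecutive times in $[n_0,n]$ include a* good *time, meaning a time $k$ with*
$$\delta(X_k)\ge e^{-G}\qquad\text{and}\qquad\min_{a\le k}|X_a-c_k|\ge e^{-G}.$$

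*Proof.* We work on the event that all steps are regular, together with two further events.

**Tangent directions are rare.** For each $j$, choose an affine function $\ell_j\ge0$ on $K$ with unit gradient and $\ell_j(X_j)=\delta(X_j)$. Let $\sigma_j$ be the first $k>j$ with $\ell_j(X_k)>r/2$, capped at $n$. Call step $k\in[j,\sigma_j)$ *flat for $j$* if
$$|\ell_j(X_{a_k})-\ell_j(c_k)|<r/(4n).$$
By (2), $\ell_j(c_k)$ decreases by at least $r/(2n)$ between successive times in $[j,\sigma_j)$. Each index $a$ can thus produce a flat step at only one time, and is drawn at that time with probability at most $1/a$.

The conditional probabilities of flat steps consequently sum to at most $2\log n$. The exponential of their count minus $(e-1)$ times this running sum is a supermartingale. With probability $1-O(n^{-3})$, there are therefore at most $8\log n$ flat steps for every $j$.

**Recent points are drawn.** Put $T_0=\lceil\sqrt{8n\log n}\rceil$. For fixed $j\le n-T_0$, the probability that $a_k<j$ for all $k\in[j,j+T_0)$ is at most $e^{-T_0^2/(2n)}\le n^{-4}$. We exclude this event for every $j$.

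The rest of the proof is deterministic. Set
$$
w=90d\log^2n,\qquad b=8n^2e^w/r,\qquad e^{-G_0}=b^{-\lceil\log_2n\rceil}\,\frac r{2n}.
$$
Then $G_0=\tilde O(1)$. Let $J$ be a time interval on which $\delta(X_k)<e^{-G_0}$, and let $N(\rho)$ count the steps within $J$ whose length exceeds $\rho$.

**A volume potential.** Fix $\rho\in[e^{-G_0},re^{-w}/4]$. Let $K_\rho=K+B_\rho(0)$, and define
$$M_k=(K_\rho-X_k)\cap(X_k-K_\rho).$$
This symmetric body satisfies $B_\rho(0)\subseteq M_k\subseteq B_2(0)$. Write $z_k=X_{k+1}-X_k$ and $\lambda_k=\log(1+\|z_k\|_{M_k})$, where the norm has unit ball $M_k$.

If $|z_k|\le\rho/n$, then $\lambda_k\le1/n$ and $M_{k+1}\supseteq(1-1/n)M_k$. The increment of $\log\operatorname{vol}M_k$ is then at least $\lambda_k-3d/n$.

For any regular step, $X_{k+1}\pm n^{-4}z_k\in K$. Together with (3), this gives
$$M_{k+1}\supseteq n^{-4}\operatorname{conv}(M_k,\pm z_k).$$
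For a symmetric convex body $M$, we have $\operatorname{vol}\operatorname{conv}(M,\pm z)\ge\max(1,\|z\|_M/d)\operatorname{vol}M$. To see this, take the bipyramid over the central section parallel to a supporting hyperplane at $z/\|z\|_M$; that section is largest among its parallels. The increment is therefore always at least $\lambda_k-5d\log n$.

The total increment is at most $d\log(2/\rho)$. Summing over the steps within $J$ yields
$$
\sum_k\lambda_k\le5d\big(N(\rho/n)\log n+G_0\big). \tag{4}
$$

**Comparing scales.** Since $\ell_j+\rho\ge0$ on $K_\rho$,
$$\ell_j(X_{k+1})+\rho\le e^{\lambda_k}\big(\ell_j(X_k)+\rho\big).$$
Divide the steps of $J$ into pieces, ending each piece when its sum of $\lambda_k$ first exceeds $w$. There are at most $1+\sum_k\lambda_k/w$ pieces.

In a piece starting at $j$, both endpoints of every step other than the last satisfy $0\le\ell_j\le2\rho e^w\le r/2$. If such a step is not flat for $j$, then $|z_k|\le|t_k|\le8n\rho e^w/r=b\rho/n$. Each piece thus has at most $9\log n$ longer steps. By (4),
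$$
N(b\rho/n)\le9\log n\Big(1+\frac1w\sum_k\lambda_k\Big)\le\frac12N(\rho/n)+G_0 .
$$
Apply this with $\rho=b^{-i}r/2$ for $i=\lceil\log_2n\rceil,\dots,1$. Since $N\le n$, we obtain $N(r/(2n))\le2G_0+1$.

**Conclusion.** If $|J|>(2G_0+2)(T_0+1)$, then $J$ contains $T_0$ consecutive steps of length at most $r/(2n)$. One of them draws a point from this same stretch, so $|X_k-X_{a_k}|\le r/2$. Its chord contains
$$X_k-v_k=c_k+(X_k-X_{a_k}),$$
which is at distance at least $r/2$ from the boundary. By (3), $\delta(X_{k+1})\ge n^{-4}r/2>e^{-G_0}$, a contradiction.

Hence $\delta(X_k)\ge e^{-G_0}$ at least once in every $\tilde O(\sqrt n)$ steps. By regularity, the following time is good with $G=G_0+7\log n$. ∎

## C Preparatory Results

Fix $\beta=10^{-4}$. A pool is *$(N,u)$-spread* if, for every hyperplane, at least $N$ of its points are at distance at least $e^{-u}$ from it. This property persists as points are added.

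Simplices in the pool are *disjoint* if they use disjoint sets of indices. By (1), a pool containing $N$ disjoint simplices of volume at least $e^{-u}$ is $(N,u+1)$-spread.

### C.1 Concentration within a Window

**Lemma C.1.** *Let $0<\gamma\le1/10$, $m_0=2d(\lceil4n^\gamma\log n\rceil+1)$ and $m>m_0$. Condition on $\mathcal F_\tau$ for a stopping time $\tau\in[n/2,n-2m]$ that is good and has an $(n^{1-\gamma},u)$-spread pool. Define*
$$
\mathcal O=\{a_k\le\tau\text{ for }\tau\le k<\tau+2m\},\quad \mathbb Q=\mathbb P(\,\cdot\mid\mathcal F_\tau,\mathcal O),\quad W=(\tau+m_0,\tau+m_0+m].
$$
*Then $\mathbb P(\mathcal O^c\mid\mathcal F_\tau)\le4m^2/n$. Moreover, there are a deterministic $H=\tilde O(u+n^{2\gamma})$ and an event $A\in\mathcal F_{\tau+m_0}$ with $\mathbb Q(A^c)\le n^{-2}$ such that:*

*(a) $\mathbb Q(A,\ X_k\in B)\le e^H\operatorname{vol}B$ for every $k\in W$ and Borel set $B$.*

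*(b) If $F:K\to[-2,2]$ and $\theta\in(0,1]$ satisfy $\theta\int Fg^2d\pi\le\mathcal E_c(g)$ for all $c\in K$ and $g\in L^2(\pi)$, then*
$$\mathbb Q\Big(\sum_{k\in W}F(X_k)>2H/\theta\Big)\le2n^{-2}.$$

*Proof.* The first claim follows by summing $(k-\tau)/k$. Under $\mathbb Q$, the indices are independent and uniform on $\{1,\dots,\tau\}$.

**A nonzero Jacobian.** Put $k_0=\tau+m_0$. Given the indices, let $\Psi(t)=(X_{k_0},s_{k_0})\in\mathbb R^{2d}$. At $t=0$,
$$
\frac{\partial\Psi}{\partial t_k}=\big(v_k^0,\ (k_0-k)v_k^0\big),\qquad v_k^0=X_{a_k}-\frac{s_\tau+(k-\tau)X_\tau}{k}.
$$
For a unit vector $(e,e')\in\mathbb R^{2d}$, we have $|e+ie'|\ge1/(5m_0)$ for all but at most one $i\in\{1,\dots,m_0\}$. Indeed, two exceptions would imply $|e|+|e'|<1$. At every nonexceptional step, the spread assumption gives probability at least $n^{-\gamma}$ that the displayed column has inner product at least $e^{-u}/(5m_0)$ with $(e,e')$, in absolute value.

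Divide the $m_0$ steps into $2d$ equal stages. At the start of each, choose $(e,e')$ orthogonal to the columns already selected, and select the first column with such an inner product. Except with probability $2dn^{-4}$, we obtain $2d$ variables whose Jacobian determinant satisfies $|J(0)|\ge(e^{-u}/(5m_0))^{2d}$.

This selection depends only on the indices. Lemma A.2, with $t^*=0$ and $\eta=n^{-4}$, gives
$$|J(t)|\ge J_{\min}=e^{-\tilde O(u+m_0)}$$
except with probability $m_0n^{-4}$. Let $A$ be the event that the selection succeeds, this bound holds, and all $m_0$ steps are regular. Then $\mathbb Q(A^c)\le n^{-2}$.

**A density bound.** On $A$, we have $\delta(X_k),|v_k|\ge e^{-G'}$ for $\tau\le k<k_0$, where $G'=G+7m_0\log n$. Hence $|t_k|\le e^{G'}$, and the conditional density $\prod_k|I_k|^{-1}$ of $t$ is at most $e^{G'm_0}$.

Fix the unselected variables. Each coordinate of $\Psi$ has total degree at most $2d$ in the selected ones. By Bézout's theorem, any point has at most $(2d)^{2d}$ preimages with $J\ne0$. Changing variables and integrating over the unselected variables, the law of $(X_{k_0},s_{k_0})$ restricted to $A$ has a density
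$$
\psi\le e^{G'm_0}(2e^{G'})^{m_0}(2d)^{2d}/J_{\min}=:e^{H_0},\qquad H_0=\tilde O(u+n^{2\gamma}).
$$
The bound survives averaging over the indices. Set $H=H_0+(d+2)\log n+2$.

**Propagation.** Under $\mathbb Q$, each subsequent step draws $x'\sim P_{s/k}(x,\cdot)$ and sets $s'=s+x'$. For fixed $s$, the first operation preserves Lebesgue measure on $K$. The second preserves Lebesgue measure on $K\times\mathbb R^d$. Neither increases the supremum of a density. Integrating over $s\in kK$, a set of volume at most $n^d$, proves (a).

For (b), the operator $S_c=e^{\theta F/2}P_c\,e^{\theta F/2}$ is positive semidefinite, and
$$\langle g,S_cg\rangle\le\int(1-\theta F)e^{\theta F}g^2d\pi\le\|g\|^2.$$
It is therefore a contraction. Since the shear is an isometry, the operator
$$
(\mathcal T_k\phi)(x,s)=\mathbf 1_{\{s\in kK\}}\int S_{s/k}(x,dx')\,\phi(x',s+x')
$$
is a contraction on $L^2(K\times\mathbb R^d)$ with Lebesgue measure. Apply $\mathcal T_{k_0}\cdots\mathcal T_{k_0+m-1}$ to the indicator of $K\times(k_0+m)K$, and pair the result with $\psi$. Accounting for the two half-weighted endpoints,
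$$
\mathbb E_{\mathbb Q}\Big[\mathbf 1_A\exp\Big(\theta\sum_{k\in W}F(X_k)\Big)\Big]\le e^2\,e^{H_0/2}\,n^{d/2}\le e^H .
$$
Markov's inequality completes the proof. ∎

### C.2 Producing Nondegenerate Simplices

Lemma C.1 requires a spread pool. We first obtain a very weak form of this property.

**Lemma C.2.** *With probability $1-\tilde O(n^{-\beta/4})$, the pool at time $n$ is $(n^{1-\beta/2},\tilde O(n))$-spread.*

*Proof.* Put $j=\lceil n^{1-\beta/2}\rceil$ and $j'=\lceil n^{1-\beta/4}\rceil$. Condition on $\mathcal F_j$, and choose indices $b_1,\dots,b_d\le j$ maximizing the absolute determinant of the vectors $w_i=X_{b_i}-X_j$. By Cramer's rule, every $X_a-X_j$ with $a\le j$ has coordinates in $[-1,1]$ in this basis. Assumption 1 therefore gives $|\det(w_i)|\ge e^{-\tilde O(1)}$.

The probability that a given $b_i$ is never drawn in $(j',n/2]$ is $j'/\lfloor n/2\rfloor$. The probability that two draws from $\{b_1,\dots,b_d\}$ in this range occur within $j$ steps is at most $\sum_{k>j'}d^2j/k^2\le d^2j/j'$.

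Exclude these events and condition on the indices. After relabeling, $b_i$ is drawn at step $k_i$, where $k_1<\dots<k_d$. With $k_0=j$ and $k_{d+1}=n$, each interval $(k_i,k_{i+1}]$ contains at least $j$ times. Choose one time $l_i$ from each, and consider
$$p(t)=\det(X_{l_1}-X_{l_0},\dots,X_{l_d}-X_{l_{d-1}}).$$

Let $g=e^{-G}n^{-4n}$, and let $t^*$ equal $g$ at $k_1,\dots,k_d$ and zero elsewhere. On the event of Lemma B.1, $\delta(X_k)\ge g$ for all $k\in[j,n]$, so $t^*_k\in I_k$.

Along the trajectory generated by $t^*$, induction shows that the coordinates of $X_k-X_j$, $k\ge j$, are at most $2dg$ in absolute value. Those of $c_{k_i}-X_j$ are thus at most $j/j'+2dg\le1/(2d)$. The columns of $p(t^*)$ are $g(w_i-(c_{k_i}-X_j))$, so
$$|p(t^*)|\ge(g/2)^d|\det(w_i)|\ge e^{-\tilde O(n)}.$$

Apply Lemma A.2 with $\eta=n^{-d-3}$ and take a union bound over the choices of $l_0,\dots,l_d$. Except with probability $O(1/n)$, all the corresponding simplices have volume at least $e^{-u}$, where $u=\tilde O(n)$. By (1), the $e^{-u-1}$-neighborhood of any hyperplane misses all points from one of the intervals. ∎

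The next two arguments use the following **sequence of windows**. Take $m=\lfloor\sqrt n/4\rfloor$. Let $\tau_1$ be the first good time at or after $n/2$, and let $\tau_{i+1}$ be the first at or after $\tau_i+2m$. On the event of Lemma B.1, the first
$$M=\Big\lfloor\frac{n}{3(T+2m)}\Big\rfloor\ge\frac{\sqrt n}{\tilde O(1)}$$
windows end by time $n$. In each, $\mathcal O$ has conditional probability at least $3/4$.

Suppose each window has a success event, determined by its end, of conditional probability at least $1/2$. By Azuma's inequality, at least $M/4$ succeed except with probability $e^{-M/8}$. For this calculation, a window that does not fit before $n$ is declared successful.

**Lemma C.3.** *Fix $u\ge0$. Except with probability $O(1/n)$, if the pool at time $\lfloor n/2\rfloor$ is $(n^{1-\beta},u)$-spread, then the pool at time $n$ contains $n/\tilde O(1)$ disjoint simplices of volume at least $\exp(-\tilde O(u+n^{2\beta}))$.*

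*Proof.* Apply Lemma C.1 with $\gamma=\beta$, and let success mean $\mathcal O\cap A$. Set $h=e^{-H}n^{-d-2}$.

Fix positions in the sets $W$ of between $2$ and $d+1$ distinct windows. Condition on the start of the last window. By (1) and part (a), the probability that it succeeds and its chosen point lies within $h$ of the affine hull of the earlier points is at most $2he^H$. There are at most $2n^{d+1}$ choices, so with probability $1-O(1/n)$ this never happens.

Any $d+1$ such points from distinct successful windows then span a simplex of volume at least $h^d/d!$. Group the successful windows into groups of $d+1$. Each group supplies $m$ disjoint simplices, giving at least $m\lfloor M/(4d+4)\rfloor\ge n/\tilde O(1)$. ∎

### C.3 Rounding

Set $R=400d$, and call a simplex *full* if $\Delta^R=K$.

**Proposition C.1.** *For an absolute constant $c_1>0$, with probability at least $1-n^{-c_1}$ the pool at time $n$ contains at least $n^{1-3\beta}$ disjoint full simplices.*

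*Proof.* **Initial volumes.** Define horizons $N_0=\lfloor n/2\rfloor$ and $N_{i+1}=\lceil N_i^{1-\beta/2}\rceil$, stopping at the first $N_I\le n^\beta$. Then $N_I\ge n^{\beta/2}$, and $I$ is bounded by an absolute constant.

Apply Lemma C.2 at horizon $N_I$, and then Lemma C.3 at horizons $N_{I-1},\dots,N_0$. Each application supplies the hypothesis of the next, because $N_{i+1}\le N_i/2$ and $N_{i+1}^{1-\beta/2}\ge N_i^{1-\beta}$. The spread parameter starts at $\tilde O(n^\beta)$ and undergoes boundedly many updates $u\mapsto\tilde O(u+n^{2\beta})$.

Thus, with probability $1-n^{-\Omega(1)}$, the pool at time $\lfloor n/2\rfloor$ contains $n/\tilde O(1)$ disjoint simplices of volume at least $e^{-u}$, where $u=\tilde O(n^{2\beta})$. Lemma C.1 now applies with $\gamma=\beta$ and $H=\tilde O(n^{2\beta})$. Select $N=2\lceil n^{1-3\beta}\rceil$ of these simplices. We update this collection after each window.

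**Leaving a simplex that is not full.** If $\Delta$ is not full, some $y\in\Delta^R$ has a barycentric coordinate of absolute value exactly $R$. The sets
$$(1-5i/R)\,\Delta^2+(5i/R)\,y,\qquad i=0,\dots,31,$$
lie in $\Delta^R$ and are separated by that coordinate. Each has at least half the volume of $\Delta^2$. Hence $\pi(\Delta^2)\le\pi(\Delta^R)/16$.

Let $b$ be the mean of $g$ on $\Delta^R$, so that $b^2\le\|g\|^2/\pi(\Delta^R)$. Lemma A.1 gives, for every $c\in K$,
$$
\int_{\Delta^2}g^2d\pi\le2b^2\pi(\Delta^2)+2\int_{\Delta^R}(g-b)^2d\pi\le\frac18\|g\|^2+\tilde O(1)\sum_{i=0}^d\|g-\Pi_{y_i-c}\,g\|^2 .
$$

Suppose at least $N/2$ simplices are not full at the start of a window. Let $f(x)$ be the fraction of these for which $x\in\Delta^2$. Averaging and using disjointness,
$$\int(f-1/8)g^2d\pi\le\tilde O(n^{3\beta})\,\mathcal E_c(g).$$
By Lemma C.1(b), with conditional probability at least $1/2$,
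$$\sum_{k\in W}f(X_k)\le m/8+\tilde O(n^{5\beta})\le m/4.$$
Call the window successful in this case.

**Exchanging vertices.** In a successful window, at least $m/2$ points satisfy $f(X_k)\le1/2$. Each lies outside $\Delta^2$ for at least $N/4\ge m$ simplices. We can therefore assign these points greedily to distinct simplices. In each, the new point has a barycentric coordinate exceeding $2$ in absolute value. Substituting it for the corresponding vertex more than doubles the volume and preserves disjointness.

Volumes are at most $1$, so there can be at most $Nu/\log2=\tilde O(n^{1-\beta})$ exchanges in total. However, $M/4$ successful windows would produce at least $Mm/8\ge n/\tilde O(1)$ exchanges.

Declare all remaining windows successful once more than $N/2$ simplices are full. Azuma's bound and this comparison show that this happens by time $n$, outside the exceptional events already counted. ∎

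## D Proof of Theorem 4.1

We prove the bound at time $k_*$, using horizon $n=\lceil4k_*/3\rceil$. Set
$$\alpha=10\beta=10^{-3},\qquad m=\lceil n^{5\alpha}\rceil,\qquad h=n^{-1/10}.$$
Let $\Omega$ be the event that the pool at time $\lfloor n/2\rfloor$ contains $n^{1-4\beta}$ disjoint full simplices. Proposition C.1 gives $\mathbb P(\Omega^c)=O(n^{-c_1})$.

The barycentric coordinates of a full simplex have gradients of norm at most $2dR$. It therefore contains the ball of radius $\kappa=1/(2d(d+1)R)$ about its centroid. On $\Omega$, the pool at any $\tau\in[n/2,n]$ is thus $(n^{1-4\beta},\log(1/\kappa))$-spread. Concavity of $\delta$ and Lemma A.1 also give
$$
\delta(c_\tau)\ge n^{-\alpha},\qquad \mathcal E_c(g)\ge n^{-\alpha}\operatorname{Var}_\pi g\quad\text{for all }c\in K. \tag{5}
$$
In particular, Lemma C.1 applies at good times with $m_0,H\le n^\alpha$.

**Step 1: Window averages.** Let $f:K\to[0,1]$ and $\xi=n^{-\alpha}$. Splitting $g$ into its mean and its centered part gives
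$$
\int(f-\pi f)g^2d\pi\le|\pi g|\sqrt{\operatorname{Var}_\pi g}+\operatorname{Var}_\pi g\le\xi\|g\|^2+\frac2\xi\operatorname{Var}_\pi g .
$$
Apply Lemma C.1(b) with $F=f-\pi f-\xi$ and $\theta=n^{-2\alpha}/2$. From a good time on $\Omega$,
$$
\mathbb Q\Big(\frac1m\sum_{k\in W}f(X_k)>\pi f+2n^{-\alpha}\Big)\le2n^{-2}. \tag{6}
$$

**Step 2: A good time near $k_*$.** Take $f=\mathbf 1\{\delta<1/(4d^2)\}$, so that $\pi f\le1/2$. By (6), except with conditional probability $5m^2/n$, a good time is followed in fewer than $2m$ steps by a point with $\delta\ge1/(4d^2)$. A regular step from that point gives another good time.

Take a union bound over the $T$ times preceding $k_*-6m$, and consider the last good one, which exists by Lemma B.1. On $\Omega$, except with probability $O(Tm^2/n)\le n^{-0.4}$, there is a good time in $[k_*-6m,k_*-4m]$. Let $\tau$ be the first such time, and let $\Omega'$ be the event that $\Omega$ holds and $\tau$ exists.

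**Step 3: Few directions are very short.** Let $p$ be the fraction of indices $a\le\tau$ with $|X_a-c_\tau|<h$. By (5), any two such indices $a<b$ satisfy
$$\delta(X_a)\ge n^{-\alpha}/2,\qquad|X_a-X_b|\le2h.$$
For fixed $a<b$ with $b>n_0$, this event has probability at most $8hn^\alpha$. Indeed, any chord meeting $B_{2h}(X_a)$ has length at least $n^{-\alpha}/2$, of which at most $4h$ lies in that ball. Counting pairs gives
$$
\mathbb E[p^2\mathbf 1_{\Omega'}]=O(hn^\alpha),\qquad\text{so}\qquad\mathbb E[6mp\,\mathbf 1_{\Omega'}]\le n^{-0.04}. \tag{7}
$$

**Step 4: A frozen chain.** Condition on $\mathcal F_\tau$ within $\Omega'$. Extend the conditioning defining $\mathbb Q$ so that $a_k\le\tau$ for all $\tau\le k<k_*$. This changes the law by $O(m^2/n)$ in total variation and preserves (6).

Choose $j$ independently and uniformly from $W$, and let $\mu$ be the law of $X_j$ under $\mathbb Q$. Taking expectations in (6) for each indicator gives $\mathrm{TV}(\mu,\pi)\le3n^{-\alpha}$. There is consequently a set $S$ such that $\mu\le2\pi$ on $S$ and $\mu(S^c)\le6n^{-\alpha}$. For each fixed $j$, the law of $X_j$ restricted to $S$ is at most $2m\pi$.

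Start a chain at $Y_j=X_j$ and use the directions $w_k=X_{a_k}-c_\tau$. Its kernel is $P_{c_\tau}$, and it runs for $l=k_*-j\in[2m,6m]$ steps. By (5), invariance of $\pi$, and (1),
$$
\begin{aligned}
\mathrm{TV}(\mathrm{Law}(Y_{k_*}),\pi)&\le6n^{-\alpha}+2m\,e^{-2mn^{-\alpha}}=O(n^{-\alpha}),\\
\mathbb Q\Big(\min_{j\le k\le k_*}\delta(Y_k)<h\Big)&\le6n^{-\alpha}+O(d^2m^2h)=O(n^{-\alpha}).
\end{aligned}\tag{8}
$$

Let $V$ be the $d\times l$ matrix with columns $w_k$. Except with probability $6mp$, all columns have length at least $h$. For each unit vector $e$, each column independently satisfies $|e^\top w_k|\ge\kappa$ with probability at least $n^{-\alpha}$. A union bound over a $\kappa/2$-net of the sphere shows that, except with probability $1/n$, the matrix $V$ has a right inverse $V^+$ of norm at most $2/\kappa\le1/h$.

**Step 5: Changing variables.** Fix $j$, $\mathcal F_j$, and indices with these two properties. Regard both trajectories as polynomials $X_k(t),Y_k(t)$ in their $l$ step parameters. Writing $D_k=c_k(t)-c_\tau$,
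$$
Y_k(t)=X_j+\sum_{j\le i<k}t_iw_i,\quad X_k(t)=Y_k(t)-\sum_{j\le i<k}t_iD_i,\quad D_k=\frac1k\sum_{\tau<i\le k}(X_i(t)-c_\tau).
$$
For complex $t$ with $\|t\|_\infty\le3/h$, induction on $k$, with hypothesis $|D_i|\le1$ for $i<k$, gives
$$
|X_k|\le\frac{37m}{h},\qquad|D_k|=O\Big(\frac{m^2}{hn}\Big),\qquad|X_k-Y_k|=O\Big(\frac{m^3}{h^2n}\Big). \tag{9}
$$

Define
$$\Phi(t)=t+V^+\big(X_{k_*}(t)-Y_{k_*}(t)\big),\qquad\text{so that}\qquad Y_{k_*}(\Phi(t))=X_{k_*}(t).$$
By (9) and Cauchy's estimate, both $|\Phi(t)-t|$ and $\|D\Phi(t)-I\|$ are at most $n^{-2/3}$ on $[-2/h,2/h]^l$. Thus $\Phi$ is injective on this box. By the contraction principle, its image contains $[-1/h,1/h]^l$.

Let $\mathcal G$ consist of those $t'$ for which every $Y_k(t')$ lies in $K$ and has $\delta(Y_k(t'))\ge h$. It is contained in the smaller box. For $t'\in\mathcal G$, set $t=\Phi^{-1}(t')$. Then $|X_k(t)-Y_k(t')|\le n^{-0.6}$, so every $X_k(t)$ also lies in $K$.

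We compare their chord intervals $I_k^X$ and $I_k^Y$. If $\sigma\in I_k^X$, then $|\sigma|\le2/h$, since $|w_k-D_k|\ge h/2$. By (9), $Y_k(t')+\sigma w_k$ lies within $\rho=2n^{-0.6}$ of $K$. Because $K$ contains $B_h(Y_k(t'))$, convexity implies
$$Y_k(t')+\frac{h}{h+\rho}\,\sigma w_k\in K.$$
Hence $|I_k^X|\le(1+2n^{-1/2})|I_k^Y|$.

The two parameter densities are $p_X(t)=\prod_k|I_k^X|^{-1}$ and $p_Y(t')=\prod_k|I_k^Y|^{-1}$. Therefore
$$
\frac{p_X(t)}{|\det D\Phi(t)|}\ge\frac{p_Y(t')}{(1+2n^{-1/2})^l(1+n^{-2/3})^l}\ge(1-n^{-0.4})\,p_Y(t').
$$
Since $\Phi$ matches endpoints, their conditional laws differ in total variation by at most $n^{-0.4}+\int_{\mathcal G^c}p_Y$.

Averaging and using (8), we conclude that on $\Omega'$,
$$\mathrm{TV}\big(\mathrm{Law}(X_{k_*}\mid\mathcal F_\tau),\pi\big)\le O(n^{-\alpha})+6mp.$$
Take expectations, using (7) and the bound on $\mathbb P(\Omega'^c)$. Since $\tau\ge k_*-\lceil\sqrt{k_*}\rceil$, convexity of total variation proves the theorem. ∎

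**Proof of Corollary 4.1.** Assume $0\le f\le1$ and put $\bar f=f-\pi f$. For large $n$, Theorem 4.1 gives $|\mathbb E\bar f(X_j)\bar f(X_k)|\le n^{-c/2}$ whenever $\sqrt n\le k\le n$ and $j\le k-\lceil\sqrt k\rceil$. There are only $O(n^{3/2})$ other pairs $j\le k\le n$. The average therefore has mean squared error $O(n^{-c/2}+n^{-1/2})$. Borel–Cantelli gives almost sure convergence along $n=i^q$ for a sufficiently large integer $q$. Boundedness extends it to all $n$. ∎

**Proof of Corollary 4.2.** Use the original coordinates, and let $\eta=\epsilon/(C'd)$ for a large absolute constant $C'$. Except with probability $O(\eta)$, each warm-up step has the following properties:

- It satisfies $\delta(X_{k+1})\ge\eta\,\delta(X_k)$.
- Its length is at least $\eta\,\delta(X_k)$.
- Its unit direction has a component of size at least $\eta/\sqrt d$ orthogonal to the current affine hull.

With probability at least $1-\epsilon/2$, the initial simplex thus has volume at least $(\eta^{d+1}/\sqrt d)^d/d!$. Assumption 1 then holds with $n_0=d+1$ and $L=O(d\log(2\kappa)+d^2\log(2d/\epsilon))$. Apply Theorem 4.1 conditionally, with accuracy $\epsilon/2$. ∎

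## E Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** The probability that indices $1$ and $2$ are never drawn before time $n$ is
$$\prod_{k=3}^{n-1}\frac{k-2}{k}=\frac2{(n-1)(n-2)}.$$
On this event, induction shows that $X_k$ and $c_k$, for $3\le k\le n$, lie on the line through $X_3$ and $(X_1+X_2)/2$. This line has $\pi$-measure zero. ∎

**Proof of Theorem 5.2.** Let $\eta=4e^{-L}$, and take $X_1=(-1,\eta)$, $X_2=(0,-\eta)$ and $X_3=(1/2,0)$. Their hull has area $\eta$, so Assumption 1 holds. Let $y_k$ be the largest absolute second coordinate in the pool at time $k$.

Suppose all directions up to step $k<n$ have length at least $1/(10n^2)$, as is true for $k=3$. Along each of their chords, the absolute second coordinate is at most
$$y_i(1+6/|v_i|)\le61n^2y_i\le\eta(61n^2)^n\le1/10.$$
These chords therefore join the vertical sides of the square and have length at least $2$.

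Given $a_{k+1}$, the vector $v_{k+1}$ is a constant plus a multiple of $X_{k+1}$, with coefficient at least $1/n$ in absolute value. The conditional probability that $|v_{k+1}|<1/(10n^2)$ is thus at most $1/(10n)$.

By a union bound, $X_n\in[-1,1]\times[-1/10,1/10]$ with probability at least $9/10$. This strip has $\pi$-measure $1/10$. ∎
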